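# Inductive Safety of Constant-Time-Headway Platoons via Strict $L_2$ String Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platoon controllers are usually certified by an energy ($L_2$) criterion, whereas collisions are decided by peak values. A follower that passes the energy test may still amplify peaks, so a link-by-link estimate can grow exponentially with the number of vehicles. This paper proves that, under Constant Time Headway (CTH) spacing, a uniform strict margin in the energy test prevents this accumulation. The string starts at equilibrium, and its followers may be nonlinear, discontinuous, time-varying, delayed and mutually different. For every maneuver of the head vehicle with bounded speed and acceleration, the speed overshoot is bounded independently of the platoon length, and the peak spacing error of the $i$-th vehicle decays as a power of $i$. Both bounds vanish with the acceleration of the head vehicle. Safety is therefore inherited by the whole string once the standstill margin exceeds a length-independent threshold. The proof combines a compactness argument with the De Giorgi–Nash–Moser theorem, and its constants are not explicit. For a class of cruise controllers with arbitrarily switching gains, the resulting condition is necessary and sufficient.

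## I. Introduction

A platoon must keep disturbances from growing along the string, and it must keep every gap above a safety distance. The first requirement is string stability [2]. It is usually tested in the $L_2$ norm, through a Bode plot or a storage function [3]. The second requirement concerns the $L_\infty$ norm. The two norms already disagree for a single linear follower, whose peak gain exceeds one as soon as its impulse response changes sign [4]. Peak versions of string stability have received much less attention, as noted in [5].

Existing peak guarantees mostly impose extra structure on each link. Examples are a non-negative impulse response [6], specially designed nonlinear laws with decoupled error dynamics [7], [8], small-gain conditions [9], [10], and funnel controllers [11], [12]. In the input-constrained design of [12], the offset allowed on each link accumulates in the resulting leader-relative bound. Length-independent energy-to-peak bounds exist for linear strings (see [13] for lateral motion), but they scale with the energy of the maneuver and give no information on persistent stop-and-go motion.

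Barkai, Kreiss, Varma and Morărescu [1] recently proposed to treat safety as an inductive property. After a cut-in, only the first follower is redesigned, and the vehicles behind it inherit its safety. Their proof requires the CTH errors of those vehicles to be autonomous, and hence identically zero. They suggest [1, Sec. III-B] that the property should survive for input-to-state stable errors, given non-negative velocities, strict string stability and a sufficiently large standstill distance. They leave this question open.

In this paper, we show that one strict $L_2$ dissipation inequality per link is enough. Let a CTH string start at equilibrium, and let its head vehicle have speed range $M$ and peak acceleration $b$. If the dissipation margin is uniform along the string, there are $C,\alpha>0$, independent of the length, such that

$$
\text{speed overshoot}\le C\eta,\qquad \text{peak spacing error of vehicle } i\le C\eta\, i^{-\alpha},\qquad \eta=(M+b)^{1-\alpha}b^{\alpha}.
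$$

The maneuver may have any amplitude and duration. No linearity, smoothness, time invariance or monotonicity is assumed. This yields a non-nominal version of the inductive safety of [1]. It also shows that one sufficiently gentle vehicle, given a length-independent amount of room, protects a string of any length.

For identical linear time-invariant (LTI) followers, the uniform bound is an analogue of Thomée's theorem on maximum-norm stability of difference schemes [14]. That argument uses Fourier analysis, which is unavailable here. We show instead that the dissipation inequality forces every large-scale limit of the string to solve a scalar diffusion equation with a measurable coefficient. We then transfer the regularity theory of that equation [15]–[17] back to the string by the compactness method of Avellaneda and Lin [18]. To our knowledge, the implication from energy to peak bounds was not previously known in this generality.

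Section II states the model and the problem. Section III derives our hypothesis from familiar energy criteria. Section IV proves the peak bounds and their consequences for safety. Section V gives examples and shows that the hypotheses are needed, and Section VI concludes.

*Notation.* We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$. Time integrals without limits are over $\mathbb R$. We set $\|f\|_\star=\sup_t(\int_t^{t+1}|f|^2)^{1/2}$, so that

$$
\|f\|_\star\le\|f\|_\infty\le\|f\|_\star+\|\dot f\|_\star. \tag{1}
$$

A *$\mu$-weight* is an integrable function $\rho:\mathbb R\to\mathbb R_{>0}$ whose logarithm is $\mu$-Lipschitz. The quantity $\|f\|_\rho^2=\int\rho|f|^2$ is finite whenever $\|f\|_\star$ is.

## II. System Modeling and Problem Formulation

Consider the vehicles

$$
\Sigma_i:\quad \dot p_i=v_i,\qquad \dot v_i=u_i,\qquad i\in[\![0,N]\!].
$$

As in [1], $\Sigma_0$ merges at $t=0$ ahead of the platoon $(\Sigma_1,\dots,\Sigma_N)$, whose head is $\Sigma_1$. Here $u_i$ is the acceleration actually produced, so actuators and communication links are part of the law that generates it. Trajectories are taken to exist for all time, with locally absolutely continuous speeds.

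For standstill distances $r_i$ and time headways $h_i>0$, define

$$
\tilde p_i=p_{i-1}-p_i,\qquad \tilde v_i=v_{i-1}-v_i,\qquad e_i=\tilde p_i-r_i-h_iv_i,\qquad \zeta_i=(e_i,\tilde v_i,u_i).
$$

We require $h_i\le\bar h$ for $i\ge2$. Differentiating $e_i$ gives

$$
\tilde v_i=h_iu_i+\dot e_i. \tag{2}
$$

**Definition 1 (Safety).** Given $d_s>0$, the platoon $(\Sigma_k,\dots,\Sigma_l)$ is *safe* if $\tilde p_i(t)\ge d_s$ for all $t\ge0$ and $i\in[\![k+1,l]\!]$.

**Assumption 1 (Initialization and Head Motion).** For $t\le0$, we have $v_i=v_r$ for $i\ge1$ and $e_i=0$ for $i\ge2$. The signal $u_1$ is piecewise continuous, and the following numbers are finite:

$$
M=\sup v_1-\inf v_1,\qquad b=\sup|u_1|.
$$

By (2), for every reference speed $c$,

$$
(v_{i-1}-c)^2-(v_i-c)^2=\sigma_i+\frac{d}{dt}\Big[h_i(v_i-c)^2+2(v_i-c)e_i\Big],\qquad \sigma_i:=\tilde v_i^2-2u_ie_i. \tag{3}
$$

Thus $\sigma_i$ is the rate at which $\Sigma_i$ removes energy from the disturbance, and it does not depend on $c$. Our hypothesis asks this rate to be positive on average, with a margin.

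**Assumption 2 (Strict String Stability).** There exist $\kappa,\nu\in(0,1)$ and $\mu>0$, independent of $N$ and of the motion of $\Sigma_1$, with the following property. Set $g_1\equiv b/\kappa$. Along each trajectory there are measurable signals $g_2,\dots,g_N$ such that, for every $i\ge2$, we have $g_i\ge\kappa|\zeta_i|$, $\|g_i\|_\star<\infty$, and

$$
\int\rho\,\sigma_i\ \ge\ \int\rho\,\big(g_i^2-\nu g_{i-1}^2\big)\qquad\text{for every $\mu$-weight }\rho. \tag{4}
$$

The signal $g_i$ measures the distance of $\Sigma_i$ from equilibrium. No bound on it that is uniform in $i$ is assumed. Formally taking $\rho\equiv1$ in (4) gives

$$
\|v_i-v_r\|_2^2+\|g_i\|_2^2\le\|v_{i-1}-v_r\|_2^2+\nu\|g_{i-1}\|_2^2,
$$

which is $L_2$ string stability with a margin. The nominal setting of [1] is the special case $h_i=h$, $e_i\equiv0$, in which $\sigma_i=\tilde v_i^2=h^2u_i^2$.

**Problem 1.** Our goals are to:

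1. derive Assumption 2 from input–output and frequency-domain energy criteria;
2. bound peak spacing errors and speed overshoots independently of $N$;
3. ensure safety of $(\Sigma_0,\dots,\Sigma_N)$ for every $N$ by redesigning $u_1$ alone.

## III. Energy Criteria and Weighted Dissipation

This section treats item 1). Both of its results establish, for all $\mu$-weights and with constants $\kappa_0\ge0$ and $\kappa_1,\mu>0$ common to all links, that $\|\zeta_i\|_\star<\infty$ and

$$
\int\rho\,\sigma_i\ge\int\rho\,\big[\kappa_0(u_i^2-u_{i-1}^2)+\kappa_1|\zeta_i|^2\big]. \tag{5}
$$

This implies Assumption 2 with $g_i^2=\kappa_0u_i^2+\kappa_1|\zeta_i|^2$, with $\nu=\max\{1/2,\kappa_0/(\kappa_0+\kappa_1)\}$, and with $\kappa$ sufficiently small.

### A. Nonlinear and Time-Varying Followers

Fix a realization of any switching or network signals, and view $\Sigma_i$ as a causal system with input $v_{i-1}$. Call an input *admissible* if it is bounded, equals $v_r$ for $t\le0$, and satisfies $\|u_{i-1}\|_\star<\infty$. Let $z_i\ge|(e_i,\tilde v_i)|$ be a measurable signal whose value at time $t$ depends only on the input up to $t$. Typically, $z_i$ is the norm of the error state.

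**Proposition III.1.** *Suppose that there are $\kappa_0\ge0$ and $\kappa_1,K>0$ such that, for every $i\ge2$ and every admissible input, $z_i$ is bounded and*

$$
\begin{aligned}
\int_s^t\big[(v_i-c)^2+\kappa_0u_i^2+2\kappa_1(z_i^2+u_i^2)\big]\le{}&\int_s^t\big[(v_{i-1}-c)^2+\kappa_0u_{i-1}^2\big]\\
&+K\big[z_i(s)^2+(v_i(s)-c)^2\big]
\end{aligned}\tag{6}
$$

*for all $c\in\mathbb R$ and $s\le t$. Then, under Assumption 1, Assumption 2 holds.*

*Proof.* The speed $v_i$ is bounded because $|\tilde v_i|\le z_i$, and (6) on unit intervals gives $\|u_i\|_\star<\infty$. By induction, all inputs in the string are admissible. Put

$$
f=\sigma_i-\kappa_0(u_i^2-u_{i-1}^2)-2\kappa_1(z_i^2+u_i^2).
$$

Below, $C$ and $K'$ depend only on $\kappa_0,\kappa_1,K,\bar h$. We claim that

$$
\int_s^t f\ge-K'\big(z_i(s)^2+z_i(t)^2\big)\qquad\text{for all }s\le t. \tag{7}
$$

By causality, we may modify the input after $t$. Let $c=v_{i-1}(s)$ and $\Delta=c-v_{i-1}(t)$. We return the input to $c$ in $m$ steps, starting at $s_0=t$. Step $l$ is a linear ramp of height $\Delta/m$ on $[s_{l-1},s_{l-1}+1]$, followed by a hold.

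If the hold lasted forever, (6) with the held speed as reference would give

$$
\int_{s_{l-1}}^\infty(z_i^2+u_i^2)\le C\big(z_i(s_{l-1})^2+\Delta^2/m^2\big).
$$

We can therefore end the hold at a time $s_l\ge s_{l-1}+1$ with $z_i(s_l)\le1/m$. Summing over the steps gives $\int_t^{s_m}|f|\le Cz_i(t)^2+O(1/m)$.

At both $s$ and $s_m$ we have $|v_i-c|\le z_i$. Hence (6) and (3) on $[s,s_m]$ give $\int_s^{s_m}f\ge-Cz_i(s)^2-C/m^2$. Subtracting and letting $m\to\infty$ proves (7).

Following the required-supply construction of Willems [19], define

$$
U(t)=\inf_{s\le t}\Big[K'z_i(s)^2+\int_s^tf\Big].
$$

Then $|U|\le K'z_i^2$, and $t\mapsto U(t)-\int_0^tf$ is nonincreasing. Integration by parts yields $\int\rho f\ge-\int\dot\rho\,U\ge-\mu K'\int\rho z_i^2$. Taking $\mu=\kappa_1/K'$ proves (5). ∎

### B. Linear Followers with Delays

**Proposition III.2.** *Under Assumption 1, suppose that $v_i-v_r=\gamma_i*(v_{i-1}-v_r)$ for $i\ge2$, where the causal kernel $\gamma_i$ has transfer function $\Gamma_i$. Suppose that $\Gamma_i(0)=1$, $\Gamma_i'(0)=-h_i$, and*

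$$
\int_0^\infty e^{\mu_0t}|\gamma_i(t)|\,dt\le K,\qquad |\Gamma_i(\mathrm j\omega)|^2\le\frac1{1+\kappa_0\omega^2}\quad\forall\omega\in\mathbb R, \tag{8}
$$

*with $\mu_0,K,\kappa_0>0$ independent of $i$. Then Assumption 2 holds.*

*Proof.* We have $\zeta_i=\mathbf k*u_{i-1}$, where $\mathbf k$ has transform

$$
\Big(\frac{1-\Gamma_i-h_is\Gamma_i}{s^2},\ \frac{1-\Gamma_i}{s},\ \Gamma_i\Big).
$$

By the conditions at $s=0$, its second component is $k_v(t)=\int_t^\infty\gamma_i$ and its first is $-\int_t^\infty(k_v-h_i\gamma_i)$. Hence $\int_0^\infty e^{\mu_0t/2}|\mathbf k|\le C$, with $C$ independent of $i$. In particular, each $\zeta_i$ is bounded.

Let $y=\sqrt\rho\,u_{i-1}$ and $\mu\le\mu_0/2$. Since $|\sqrt{\rho(t)/\rho(t-s)}-1|\le e^{\mu s/2}-1$ for $s\ge0$, Young's inequality gives

$$
\|\sqrt\rho\,\zeta_i-\mathbf k*y\|_2\le C\mu\|y\|_2,\qquad \|\zeta_i\|_\rho\le C\|y\|_2 .
$$

Evaluate the quadratic form $\tilde v^2-2ue-\kappa_0u^2$ on $\mathbf k*y$. By Parseval's identity and (8), its integral is

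$$
\frac1{2\pi}\int\Big(\frac{1-|\Gamma_i|^2}{\omega^2}-\kappa_0|\Gamma_i|^2\Big)|\hat y|^2\,d\omega\ge0 .
$$

Consequently, $\int\rho(\sigma_i-\kappa_0u_i^2-\kappa_1|\zeta_i|^2)\ge-C(\mu+\kappa_1)\|u_{i-1}\|_\rho^2$. This gives (5) once $C(\mu+\kappa_1)\le\kappa_0$. ∎

## IV. Peak Bounds and Inductive Safety

This section treats items 2) and 3), under Assumptions 1 and 2. A constant is called *structural* if it depends only on $(\bar h,\kappa,\mu,\nu)$. The letter $C$ denotes structural constants that may change from line to line.

Set $a_i=\|g_i\|_\star$. Then $\|u_i\|_\star\le Ca_i$ for $i\ge1$. For $i\ge2$, (1) and (2) give

$$
\|e_i\|_\infty\le Ca_i,\qquad \|\tilde v_i\|_\infty\le C(a_{i-1}+a_i). \tag{9}
$$

In particular, each $v_i$ is bounded.

### A. Weighted Energy Estimates

A slow disturbance reaches $\Sigma_i$ about $h_i$ seconds after it reaches $\Sigma_{i-1}$. We therefore use time windows that travel with it. Let $\chi(x)=1/\cosh x$, so that $|\chi'|\le\chi$ and $|\chi''|\le\chi$. Given a width $L\ge1$ and centers satisfying $t_i=t_{i-1}+h_i$, put $\chi_i(t)=\chi((t-t_i)/L)$. For a smooth convex function $\phi\ge0$, define

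$$
F_i=\int\chi_i\,\phi(v_i),\qquad G_i=\frac12\int\chi_i\,\phi''(v_i)\,g_i^2,\qquad E_i=F_i+\frac{1+\nu}2G_i .
$$

**Lemma IV.1.** *There is a structural $L_0\ge1$ with the following property. Let $L\ge L_0$ and $1\le j\le n\le N$. Let either $\phi(v)=(v-c)^2$, or $\phi(v)=e^{\lambda v}$ with $|\lambda|\max_{j\le i\le n}a_i\le1/L_0$. Then*

$$
E_n+\sum_{i=j}^nG_i\le Ce^{C(n-j)/L^2}E_j. \tag{10}
$$

*Proof.* Fix $i\in[\![j+1,n]\!]$. By Taylor's formula and (2),

$$
\phi(v_{i-1})-\phi(v_i)=\frac d{dt}\big[h_i\phi(v_i)+\phi'(v_i)e_i\big]+\tfrac12\phi''(\xi)\tilde v_i^2-\phi''(v_i)u_ie_i,
$$

where $\xi(t)$ lies between $v_i(t)$ and $v_{i-1}(t)$. Multiplying by $\chi_{i-1}$ and integrating by parts gives $F_{i-1}=T_1+T_2+T_3$, with

$$
T_1=\int(\chi_{i-1}-h_i\dot\chi_{i-1})\phi(v_i),\qquad T_2=-\int\dot\chi_{i-1}\phi'(v_i)e_i,
$$

$$
T_3=\int\chi_{i-1}\big[\tfrac12\phi''(\xi)\tilde v_i^2-\phi''(v_i)u_ie_i\big].
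$$

Since $\chi_i(t)=\chi_{i-1}(t-h_i)$, a second-order expansion gives $T_1\ge(1-CL^{-2})F_i$. Both choices of $\phi$ satisfy $(\phi')^2\le2\phi\phi''$. Hence

$$
|T_2|\le CL^{-1}\sqrt{F_iG_i}\le\frac{1-\nu}8G_i+CL^{-2}F_i .
$$

To estimate $T_3$, let $m_i(t)=\int_t^{t+1}v_i$ and $\rho=\frac12\chi_{i-1}\phi''(m_i)$. (The case $\lambda=0$ is trivial.) By (9), each of $|\dot m_i|$, $|v_i-m_i|$, $|v_{i-1}-m_i|$ and $|\xi-m_i|$ is at most $C(a_{i-1}+a_i)$. It follows that $|\dot\rho|\le(C/L_0)\rho$, so $\rho$ is a $\mu$-weight for large $L_0$.

Moreover, the values of $\phi''$ at $m_i,v_i,v_{i-1},\xi$ agree up to factors $1+O(1/L_0)$, and so do $\chi_i$ and $\chi_{i-1}$. Using $|\zeta_i|\le g_i/\kappa$ and then (4), we obtain

$$
T_3\ge\int\rho\Big(\sigma_i-\frac C{L_0}g_i^2\Big)\ge\Big(1-\frac C{L_0}\Big)G_i-\nu\Big(1+\frac C{L_0}\Big)G_{i-1},
$$

where $C$ does not depend on $L_0$. For $L_0$ large, the three estimates combine into

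$$
E_i+\frac{1-\nu}4G_i\le(1+CL^{-2})E_{i-1}.
$$

Iterating this inequality and using $G_j\le2E_j$ proves (10). ∎

The exponential choice gives a maximum principle with a logarithmic error.

**Lemma IV.2.** *Let $1\le j<n\le N$, and let $A>0$ satisfy $a_i\le A$ for $i\in[\![j,n]\!]$. Then, for all $t$,*

$$
\inf v_j-CA\log(1+n-j)\le v_n(t)\le\sup v_j+CA\log(1+n-j).
$$

*Proof.* Take $\phi(v)=e^{\lambda v}$ with $\lambda=1/(L_0A)$, and take $L=L_0\sqrt{n-j}$ and $t_n=t$. Since $\lambda a_j\le1$, we have $E_j\le CLe^{\lambda\sup v_j}$. On $[t,t+1]$, the function $\lambda v_n$ varies by at most $C$, so $e^{\lambda v_n(t)}\le CE_n$. Applying (10) and taking logarithms gives the upper bound. Replacing $\lambda$ by $-\lambda$ gives the lower bound. ∎

### B. Large-Scale Regularity

It remains to prove that $a_i$ decays. We use the following classical result.

**De Giorgi–Nash–Moser theorem** ([15], [16], [17, Ch. III]). *Let $Q=(-1,0)\times(-2,2)$, and let $D$ be measurable on $Q$ with $\Lambda^{-1}\le D\le\Lambda$. Let $V\in L^\infty_\tau L^2_x\cap L^2_\tau H^1_x$ solve $\partial_\tau V=\partial_x(D\,\partial_xV)$ on $Q$ in the sense of distributions. There are $\beta\in(0,1)$ and $C_\Lambda$, depending only on $\Lambda$, such that a representative of $V$ satisfies, on $(-\frac12,0)\times(-1,1)$,*

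$$
|V|\le C_\Lambda\|V\|_{L^2(Q)},\qquad |V(\tau,x)-V(\tau',x')|\le C_\Lambda\|V\|_{L^2(Q)}\big(|x-x'|+|\tau-\tau'|^{1/2}\big)^\beta .
$$

Fix a vehicle $n$ and a time $t_n$, which determines all the centers $t_i$. Write $E_i(c,L)$ for $E_i$ with $\phi(v)=(v-c)^2$ and width $L$. For an integer $L\ge1$ with $L^2<n$, define

$$
X(L)=\frac1L\min_{c\in\mathbb R}E_{n-L^2}(c,L).
$$

This is the mean-square distance from steady cruising, measured $L^2$ vehicles ahead over a window of width $L$.

**Lemma IV.3.** *There are structural integers $q\ge2$ and $L_1$ such that $X(L/q)\le X(L)/2$ whenever $L\ge L_1$ is a power of $q$ with $L^2<n$.*

*Proof.* The integer $q$ is chosen at the end, and no constant $C$ below depends on it. Suppose that no $L_1$ works for this $q$. Then there is a sequence of platoon trajectories with the same structural data, together with indices $n$, times $t_n$ and widths $L\to\infty$, such that $X(L/q)>X(L)/2$.

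By (10), $X(L)=0$ would force $X(L/q)=0$, so $X(L)>0$. Relations (2) and (4) are preserved when a common constant is subtracted from all speeds, and when all signals are multiplied by a common positive constant. We may thus assume that $X(L)=1$, with the minimum attained at $c=0$. Lemma IV.1 then gives

$$
\max_{n-L^2\le i\le n}E_i(0,L)+\sum_{i=n-L^2}^nG_i\le CL. \tag{11}
$$

*Step 1: balance laws.* Define

$$
w_i(t)=\int_{t-h_i}^t\big(v_{i-1}(s)-v_i(t)\big)\,ds-e_i(t),\qquad R_i(t)=\int_{t-h_i}^t\big(v_{i-1}(s)-v_i(t)\big)^2ds .
$$

Since $v_{i-1}(s)-v_i(t)=\tilde v_i(s)-\int_s^tu_i$, we have

$$
w_i(t)^2+R_i(t)\le C\Big(g_i(t)^2+\int_{t-\bar h}^tg_i^2\Big). \tag{12}
$$

Also, $2v_iw_i+R_i=\int_{t-h_i}^tv_{i-1}^2-h_iv_i^2-2v_ie_i$. Differentiating and using (2) and (3) gives the exact identities

$$
v_i(t)-v_{i-1}(t-h_i)=\dot w_i,\qquad v_i(t)^2-v_{i-1}(t-h_i)^2=\frac d{dt}(2v_iw_i+R_i)-\sigma_i. \tag{13}
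$$

For $(\tau,x)\in(-1,0]\times\mathbb R$, put $i=n+\lceil\tau L^2\rceil$ and $t=t_i+Lx$, and set

$$
V=v_i(t),\qquad J=Lw_i(t),\qquad Z=Lg_i(t),\qquad S=L^2\sigma_i(t),\qquad R=LR_i(t).
$$

Thus $\tau$ counts vehicles, $x$ measures time, and $\iint d\tau\,dx=L^{-3}\sum_i\int dt$. We have $|\partial_xV|^2+|S|\le CZ^2$. By (11) and (12),

$$
\sup_\tau\int\chi V^2dx+\iint\chi\,(Z^2+J^2+LR)\le C. \tag{14}
$$

With $V^-(\tau,x)=V(\tau-L^{-2},x)$, the identities (13) become, for $\tau>-1+L^{-2}$,

$$
L^2(V-V^-)=\partial_xJ,\qquad L^2\big(V^2-(V^-)^2\big)=\partial_x(2VJ+R)-S. \tag{15}
$$

*Step 2: passage to the limit.* Mollify $V$ in $x$ at scale $\varepsilon$. By (14), this changes $V$ by $O(\varepsilon)$ in $L^2$ on each bounded set, uniformly in $L$. For fixed $\varepsilon$, the mollified functions are locally uniformly bounded and Lipschitz in $x$. By the first identity in (15), their increments in $\tau$ are locally $O((|\tau-\tau'|+L^{-2})^{1/2})$.

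The Arzelà–Ascoli argument therefore gives a subsequence along which $V\to V_*$ strongly in $L^2$ on bounded subsets of $(-1,0)\times\mathbb R$. We may also assume that $\partial_xV\rightharpoonup\partial_xV_*$ and $J\rightharpoonup J_*$ weakly in $L^2$ on these sets. Moreover, $R\to0$ locally in $L^1$. Passing to the limit in (15) yields, in distributions,

$$
\partial_\tau V_*=\partial_xJ_*,\qquad S\to\partial_x(2V_*J_*)-\partial_\tau(V_*^2)=2J_*\,\partial_xV_*. \tag{16}
$$

The last equality is the chain rule. It is justified by mollifying the first equation, since $V_*$, $\partial_xV_*$ and $J_*$ are locally square integrable.

*Step 3: the limit is a diffusion equation.* Fix a smooth $\varphi\ge0$ with compact support in $(-1,0)\times\mathbb R$, and fix $\delta>0$. Define

$$
\rho_i(t)=\varphi\Big(\frac{i-n}{L^2},\frac{t-t_i}L\Big)+\delta\chi_i(t).
$$

The function $\log(\varphi+\delta\chi)$ is Lipschitz. Hence the $\rho_i$ are $\mu$-weights for large $L$, and $\rho_{i+1}\le(1+o(1))\rho_i$ uniformly.

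Sum (4), with weight $\rho_i$, over $i\in[\![n-L^2+1,n]\!]$. Since $\rho_{n-L^2}=\delta\chi_{n-L^2}$, we obtain, for large $L$,

$$
\sum_i\int\rho_i\sigma_i\ge\frac{1-\nu}2\sum_i\int\rho_ig_i^2-2\delta\,G_{n-L^2}.
$$

Dividing by $L$ and using (11) and (14) gives

$$
\iint\varphi S\ge\frac{1-\nu}2\iint\varphi Z^2-C\delta-o(1).
$$

By (12) and (14), we also have $\iint\varphi(|\partial_xV|^2+J^2)\le C\iint\varphi Z^2+o(1)$. Now let $L\to\infty$, using (16) and weak lower semicontinuity, and then let $\delta\to0$. As $\varphi$ is arbitrary, there is a structural $\Lambda\ge1$ such that

$$
|\partial_xV_*|^2+J_*^2\le\Lambda\,J_*\,\partial_xV_*\qquad\text{almost everywhere.}
$$

In particular, $J_*=0$ wherever $\partial_xV_*=0$. Set $D=1$ on that set and $D=J_*/\partial_xV_*$ elsewhere. Then $\Lambda^{-1}\le D\le\Lambda$ and

$$
\partial_\tau V_*=\partial_x(D\,\partial_xV_*).
$$

*Step 4: contradiction.* By (14), the De Giorgi–Nash–Moser theorem applies to $V_*$, with $\|V_*\|_{L^2(Q)}\le C$. Let $c_*$ be the limit of $V_*$ at $(0,0)$, so that $|c_*|\le C$. Put $\ell=L/q$. The average of $\ell^{-1}E_i(c_*,\ell)$ over $n-2\ell^2<i\le n-\ell^2$ is at most

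$$
q^3\int_{-2/q^2}^{-1/q^2}\int\chi(qx)\,(V-c_*)^2\,dx\,d\tau+CL\ell^{-3}.
$$

The last term tends to zero. On $|x|<1$, strong convergence and the Hölder estimate bound the limit of the first term by $Cq^{-2\beta}$. On $|x|\ge1$, we have $\chi(qx)\le2e^{1-q}\chi(x)$, so (14) bounds that part by $Cqe^{-q}\le Cq^{-2\beta}$.

For large $L$, some $i$ in this range therefore satisfies $\ell^{-1}E_i(c_*,\ell)\le Cq^{-2\beta}$. Applying Lemma IV.1 with width $\ell$, from $i$ to $n-\ell^2$, gives $X(\ell)\le Cq^{-2\beta}$. Here $C$ and $\beta$ are structural and independent of $q$. Choosing $q$ with $Cq^{-2\beta}<1/2$ contradicts $X(\ell)>1/2$. ∎

### C. Main Result

**Theorem IV.4.** *Under Assumptions 1 and 2, there are $C>0$ and $\alpha\in(0,1)$, depending only on $(\bar h,\kappa,\mu,\nu)$, such that the following holds. With $\eta=(M+b)^{1-\alpha}b^\alpha$, for every $N$ and every $i\in[\![2,N]\!]$,*

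$$
\|e_i\|_\infty+\|\tilde v_i\|_\infty+\|u_i\|_\star+\|g_i\|_\star\le C\eta\,i^{-\alpha}, \tag{17}
$$

$$
\inf v_1-C\eta\le v_i(t)\le\sup v_1+C\eta\qquad\forall t\in\mathbb R. \tag{18}
$$

*In particular, $\sup_{i\ge1}\|v_i-v_r\|_\infty\le C(\|v_1-v_r\|_\infty+b)$.*

*Proof.* Enlarge $L_1$ to a power of $q$ that is at least $L_0$, and set $\alpha=\log2/(8\log q)$. Fix $n$ and $t_n$. With $c=v_1(t_1)$, we have $|v_1(t)-c|\le\min\{M,b|t-t_1|\}$. Hence, for every $L\ge1$,

$$
L^{-1}E_1(c,L)\le C\min\{M+b,\,bL\}^2. \tag{19}
$$

If $n\le L_1^2$, then (10) and (19) with $L=L_1$ give $\int_{t_n}^{t_n+1}g_n^2\le Cb^2$.

If $n>L_1^2$, let $L$ be the largest power of $q$ with $L^2<n$. Then $L\ge L_1$ and $n\le q^2L^2$. By (10) and (19), $X(L)\le C\min\{M+b,b\sqrt n\}^2$. Using (10) with width $L_1$ and then iterating Lemma IV.3, we obtain

$$
\int_{t_n}^{t_n+1}g_n^2\le CX(L_1)\le C(L/L_1)^{-8\alpha}X(L)\le Cn^{-4\alpha}\min\{M+b,\,b\sqrt n\}^2 .
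$$

The time $t_n$ is arbitrary, $b\le\eta$, and $\min\{M+b,b\sqrt n\}\le\eta\,n^{\alpha/2}$. In both cases, therefore, $a_n\le C\eta\,n^{-\alpha}$. Together with (9), this proves (17).

If $\eta=0$, then (18) follows from (17). Otherwise, apply Lemma IV.2 on the consecutive blocks $[\![2^l,\min\{2^{l+1},i\}]\!]$. The total enlargement of the speed range is at most

$$
C\eta\sum_{l\ge0}(l+1)2^{-l\alpha}\le C\eta,
$$

which proves (18). The last statement follows from $\eta\le M+b\le2\|v_1-v_r\|_\infty+b$. ∎

The theorem gives inductive safety without autonomous errors. It applies however $\Sigma_1$ is controlled, including when it brakes at its limit after a cut-in.

**Corollary IV.5.** *Under Assumptions 1 and 2, suppose that $v_1(t)\in[0,\bar v]$ and $|u_1(t)|\le\bar a$ for all $t$. There is a structural $C$ such that $(\Sigma_1,\dots,\Sigma_N)$ is safe, for every $N$, whenever*

$$
r_i-d_s\ge C(\bar v+\bar a)^{1-\alpha}\bar a^{\alpha}\qquad\text{for all }i\ge2 .
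$$

*Proof.* By (17) and (18), $\tilde p_i=r_i+h_iv_i+e_i\ge r_i-C\eta$. ∎

Alternatively, the standstill distances can be left unchanged and $\Sigma_1$ alone redesigned. For any $\lambda_1>0$, consider

$$
u_1=\frac1{h_1}\Big(\operatorname{sat}_{[0,\bar v]}(v_0+\lambda_1e_1)-v_1\Big),\qquad t\ge0. \tag{20}
$$

**Corollary IV.6.** *Let the platoon be initialized as in Assumption 1 with $v_r\in[0,\bar v]$, and let Assumption 2 hold. Suppose that $r_i\ge d_s+\varepsilon$ for all $i\ge1$ and some $\varepsilon>0$. There is $h_*$, independent of $N$, with the following property. If $\Sigma_1$ uses (20) with $h_1\ge h_*$, and $\tilde p_1(0)\ge d_s+h_1v_r$, then for every leader motion with $v_0\in[0,\bar v]$, the platoon $(\Sigma_0,\dots,\Sigma_N)$ is safe and all speeds stay in $[-\varepsilon,\bar v+\varepsilon]$.*

*Proof.* Under (20), $v_1$ remains in $[0,\bar v]$ and $|u_1|\le\bar v/h_1$. Moreover, $\dot e_1=v_0-\operatorname{sat}_{[0,\bar v]}(v_0+\lambda_1e_1)$, which is non-negative whenever $e_1\le0$. Hence $e_1\ge\min\{0,e_1(0)\}\ge d_s-r_1$, and so $\tilde p_1\ge d_s$.

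For the other vehicles, $\eta\le(\bar v+\bar v/h_1)^{1-\alpha}(\bar v/h_1)^\alpha$, which tends to zero as $h_1\to\infty$. Choose $h_*$ so that $C\eta\le\varepsilon$, and apply (18) and Corollary IV.5. ∎

**Remark IV.1 (Velocity Non-Negativity).** By (18), no vehicle reverses if $\inf v_1\ge C\eta$. When $\Sigma_1$ stops completely, the undershoot is bounded by $C\eta$, but we do not claim that it vanishes. If a standstill hold or a saturation becomes active, Assumption 2 must be checked with that mechanism included. ▽

## V. Examples

In Sections V-A and V-B, Assumption 1 holds and $h_i=h$ for $i\ge2$.

### A. Cruise Control with Arbitrarily Switching Gains

Let $0<\underline k\le\bar k$ and $0\le\underline l<1/h$. Consider

$$
u_i=k_i(t)e_i+l_i(t)\tilde v_i,\qquad k_i(t)\in[\underline k,\bar k],\quad l_i(t)\in[\underline l,1/h]. \tag{21}
$$

The gains are only assumed measurable. Since they may be generated by the state, (21) includes sector nonlinearities such as different gains for traction and braking.

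**Proposition V.1.** *If $h^2\underline k+2h\underline l>2$, then Assumption 2, and hence (17) and (18), hold with constants independent of the gain signals. If $h^2\underline k+2h\underline l\le2$, no bound $\|v_N-v_r\|_\infty\le C(M+b)$ holds uniformly in $N$, even for the constant gains $(\underline k,\underline l)$.*

*Proof.* Suppose that the strict inequality holds. Put $A=1/(1-h\underline l)$ and $P=(1+A)/h$. The form

$$
W=h(v_i-c)^2+2(v_i-c)e_i+Pe_i^2
$$

is positive definite, since $hP>1$. By (2) and (3),

$$
\dot W=(v_{i-1}-c)^2-(v_i-c)^2-\big[\tilde v_i^2-2(P-Al_i)e_i\tilde v_i+2Ak_ie_i^2\big].
$$

We have $h(P-Al_i)=1+A(1-hl_i)\in[1,2]$ and $2Ak_ih^2\ge2A\underline kh^2>4$. The bracket is therefore uniformly positive definite in $(e_i,\tilde v_i)$. It follows that $W$ is bounded for bounded inputs, and that (6) holds with $\kappa_0=0$ and $z_i=|(e_i,\tilde v_i)|$. Proposition III.1 applies to each realization of the gains.

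For the converse, take the constant gains $k=\underline k$ and $l=\underline l$. Then

$$
\Gamma(s)=\frac{ls+k}{s^2+(l+hk)s+k},
$$

and $1-|\Gamma(\mathrm j\omega)|^2$ has the sign of $\omega^4+k(h^2k+2hl-2)\omega^2$. If $h^2k+2hl<2$, a slow sinusoid is amplified geometrically.

If $h^2k+2hl=2$, then $|\Gamma(\mathrm j\omega)|\le1$ and

$$
\log\Gamma(s)=-hs+c_3s^3+O(s^4),\qquad c_3=\frac{h^3}6+\frac{h^2l}{2k}>0 .
$$

Take $v_1(t)=v_r+f(t/n^{1/3})$ with $f\in C_c^\infty(0,\infty)$. As $n\to\infty$, we have $b\to0$, and dominated convergence gives

$$
v_{n+1}(nh+n^{1/3}x)-v_r\ \to\ \frac1{2\pi}\int e^{\mathrm j(\omega x-c_3\omega^3)}\hat f(\omega)\,d\omega .
$$

The limit is the convolution of $f$ with a rescaled Airy function, which is not absolutely integrable. Its supremum can thus be made arbitrarily large with $\|f\|_\infty\le1$. ∎

For $l=0$ and $2<h^2k<4$, the impulse response oscillates. Every link then has peak gain above one, and yet the string satisfies (17) and (18). The equality case shows that $L_2$ string stability without a margin is insufficient.

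### B. Cooperative Cruise Control over a Network

Consider the law of [3] with delayed feedforward, initialized with $u_i=0$ for $t\le0$:

$$
h\dot u_i=-u_i+k_pe_i+k_d\dot e_i+u_{i-1}(t-\theta_i(t)),\qquad 0\le\theta_i(t)\le\bar\theta. \tag{22}
$$

The delays are arbitrary measurable functions. They cover sampling, jitter and bounded bursts of packet loss.

**Proposition V.2.** *For all $h,k_p,k_d>0$, there is $\bar\theta>0$ such that (22) satisfies Assumption 2 with constants independent of the delay signals.*

*Proof.* With $\Delta_i(t)=u_{i-1}(t)-u_{i-1}(t-\theta_i(t))$, the closed loop reads

$$
\ddot e_i+k_d\dot e_i+k_pe_i=\Delta_i,\qquad h\dot u_i+u_i=u_{i-1}-\ddot e_i .
$$

These signals are bounded, by induction on $i$. Below, $C$ depends only on $h,k_p,k_d$.

For small $\mu\le1/h$, Young's inequality gives $\|(e_i,\dot e_i,\ddot e_i)\|_\rho\le C\|\Delta_i\|_\rho$. Integration by parts gives

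$$
h^2\|\dot u_i\|_\rho^2\le\|h\dot u_i+u_i\|_\rho^2\le2\|u_{i-1}\|_\rho^2+C\|\Delta_i\|_\rho^2 .
$$

By (2), $\sigma_i\ge\frac{h^2}2u_i^2-C(e_i^2+\dot e_i^2)$. With $g_i^2=\frac{h^2}2u_i^2+\frac{h^4}8\dot u_i^2+e_i^2+\dot e_i^2$, we obtain

$$
\int\rho\,(g_i^2-\sigma_i)\le\frac{h^2}4\|u_{i-1}\|_\rho^2+C\|\Delta_i\|_\rho^2 .
$$

For $i\ge3$, we have $\|\Delta_i\|_\rho^2\le\bar\theta^2e^{\mu\bar\theta}\|\dot u_{i-1}\|_\rho^2$. The right-hand side above is then at most $\frac12\|g_{i-1}\|_\rho^2$ for small $\bar\theta$. For $i=2$, the same bound follows from $|\Delta_2|\le2b$ when $\kappa$ is small. Finally, $g_i\ge\kappa|\zeta_i|$ for small $\kappa$, by (2). Thus Assumption 2 holds with $\nu=1/2$. ∎

For constant delays, the admissible range can be computed. The simulation in [1] uses $h=0.7$, $k_p=1/\sqrt3$ and $k_d=hk_p$, for which

$$
|\Gamma_i(\mathrm j\omega)|^2=\frac{1+H(\omega)}{1+h^2\omega^2},\qquad H(\omega)=\frac{2k_p\omega^2\,(1-\cos\theta_i\omega+h\omega\sin\theta_i\omega)}{(k_p-\omega^2)^2+k_p^2h^2\omega^2}.
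$$

The function $H$ is bounded uniformly in $\theta_i$, and $H\le\omega^2(\theta_i^2+2h\theta_i)/(k_ph^2)$. Hence (8) holds if $\bar\theta^2+2h\bar\theta<k_ph^4\approx0.1386$. Theorem IV.4 therefore covers any mixture of constant delays up to $0.09$ s.

At $\theta_i=0.1$ s, the smallest delay simulated in [1], one finds $|\Gamma_i(\mathrm j\sqrt{k_p})|^2\approx1.018$. With that delay, the unsaturated string admits no length-independent peak bound.

**Remark V.1 (Actuator Limits).** In (21), $|u_i|\le C|(e_i,\tilde v_i)|$. In Proposition V.2, $g_i$ dominates both $u_i$ and $\dot u_i$. Under the sufficient conditions of Propositions V.1 and V.2, (17) thus gives $\|u_i\|_\infty\le C\eta\,i^{-\alpha}$. After enlarging $h_*$ in Corollary IV.6, no follower reaches a prescribed acceleration limit, whatever $N$ is. ▽

### C. The Role of the Spacing Policy

The decay in (17) can fail for a nonlinear spacing policy. The law $u_i=v_i\tilde v_i$ maintains $\tilde p_i=r+\log v_i$ exactly. With $e_i\equiv0$ measured from this policy, it satisfies (5) for speeds in $[1,2]$. It nevertheless has the solution

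$$
v_i(t)=1+\frac1{1+2^ie^{-t}},
$$

which leaves equilibrium at $t=-\infty$ and travels along the string without changing shape.

## VI. Concluding Remarks

We proved that a CTH string which starts at equilibrium and dissipates energy with a uniform strict margin obeys length-independent peak bounds, with spacing errors that decay along the string. This holds for nonlinear, time-varying and heterogeneous followers under persistent bounded maneuvers. Inductive safety therefore does not require exact feedforward or autonomous errors.

The compactness argument gives no numerical values for $C$ and $\alpha$, so certifying a particular line would require a quantitative version of Lemma IV.3. The merging gap in Corollary IV.6 is independent of $N$, but is in general more demanding than the safe set of [1]. Followers with an active standstill hold, followers that start away from equilibrium, and disturbances acting directly on every vehicle remain to be treated.
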